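\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\vm}{\vec{m}}
\newcommand{\vp}{\vec{p}}
\newcommand{\vzeta}{\vec{\zeta}}
\newcommand{\vmu}{\vec{\mu}}
\newcommand{\vl}{\vec{\lambda}}
\newcommand{\cM}{\mathbb{M}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{prob}{Problem}

\begin{document}
\title{On unique sub-partitions without equilibrium prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center} Abstract \end{center}
Gover and Wolansky stated that some demands on a vector-valued measure are met by a unique sub-partition, and that each such demand has no equilibrium price for a suitable continuous, non-degenerate cost. The second assertion has exceptions: it fails when a price strictly separates the cells. We give a short, elementary proof of the theorem in all other cases. If two cells touch, one explicit cost with a cusp at a point of contact excludes every price.

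\section{Introduction}
A baker has to divide a cake of $q$ layers among $n$ agents by vertical cuts, and every agent has ordered an exact quantity of every layer. Some orders leave the baker no choice at all about where to cut. Can prices lead him to this one cut, whatever his costs may be?

Gover and Wolansky \cite[Theorem 1]{GW} state that such orders exist, and that for \emph{every} one of them there is a non-degenerate cost which admits no equilibrium price. Taken literally, the last claim is false. The empty order is filled in only one way, and sufficiently negative prices enforce it for any cost. A less trivial exception appears in Section \ref{multi}. This note proves the claim, under the original assumptions, for exactly those orders for which it is true. If the cake is connected, the only exceptions are the empty order and the orders in which one agent takes everything.

The argument of \cite{GW} prescribes the cost at $q+1$ common points of two cells and counts dimensions. It treats only the orders generated by a price at zero cost. It also assumes that these points exist and that an almost everywhere identity holds at them, and it does not check that the cost is non-degenerate. We use one point and the cost
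$$ c_l=l\,r^s\ ,\qquad 0<s<1\ , $$
for agent $l$, where $r$ measures how far the composition of the cake is from its composition at that point. An equilibrium price would force $r^s\le Cr$ for arbitrarily small $r>0$, which is absurd. A counting argument selects an $s$ for which the cost is non-degenerate, and cells that do not touch are handled by adding a cutoff function. Neither duality nor Lyapunov's convexity theorem is used.

The proof of uniqueness below is that of \cite{GW}, condensed into one identity. It is an argument of Neyman--Pearson type (cf.\ \cite{DW}). The principle that an infinite slope prevents the existence of prices is classical, see Gale \cite{Gale} and, for a recent use, \cite{DK}. Costs of low regularity also destroy dual attainment in martingale transport \cite{BLO}. Existence of prices for vector measures is discussed further in \cite[\S 7.2.1]{Wbook} and \cite[\S 3.6]{Gover}. I have not been able to consult these two sections, so the comparison above is with \cite{GW}, the only argument for the statement that I know.

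\section{The single layer}
Let $X$ be a compact metric space and $\mu$ a finite, nonzero Borel measure on $X$ without atoms. A \emph{sub-partition} $\vec A=(A_1,\ldots,A_n)$ consists of Borel sets whose pairwise intersections are $\mu$-null. Sub-partitions which agree up to null sets are regarded as equal. We give the leftover $A_0:=X\setminus\bigcup_{i=1}^nA_i$ to a fictitious agent $0$, and call $A_0,\ldots,A_n$ the \emph{cells}.

With one layer, only the numbers $\mu(A_i)$ are prescribed. Two cells of positive measure can then trade pieces of equal mass, so a sub-partition is unique only if one cell is the whole cake. Moreover, equilibrium prices always exist (see \cite[\S 2]{GW}; we do not use this fact). As in \cite{GW}, the theorem therefore concerns $q\ge2$, which we assume from now on.

\section{Prices in the multi-layer case}\label{multi}
Let $\mu=\mu^1+\cdots+\mu^q$, where the layers $\vmu=(\mu^1,\ldots,\mu^q)$ are non-negative measures. Put $\zeta_j:=d\mu^j/d\mu$ and $\vzeta:=(\zeta_1,\ldots,\zeta_q)$. A sub-partition \emph{meets the demand} $\M=\{m_i^j\}$ if $\mu^j(A_i)=m_i^j$ for $1\le i\le n$, $1\le j\le q$. The set of demands which can be met is denoted by $\cM(n,\vmu)$. A \emph{cost} is a function $\vec c=(c_1,\ldots,c_n)\in C(X,\R^n)$. The assumptions of \cite{GW} are:
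\begin{description}
\item[i] $\vzeta$ is continuous.
\item[ii] $\mu(\vl\cdot\vzeta=0)=0$ for all $\vl\in\R^q\setminus\{0\}$.
\item[iii] $\mu(\vl\cdot\vzeta=c_i-c_k)=0$ for all $\vl\in\R^q$ and all distinct $i,k\in\{1,\ldots,n\}$.
\end{description}
Write $\vec 1=(1,\ldots,1)$. Since $\vec 1\cdot\vzeta=1$ a.e.\ and $q\ge 2$, assumption {\bf ii} with $\vl=\vec e_j-t\vec 1$ gives
\begin{equation}\label{level}
\mu(\zeta_j=t)=0\qquad\text{for all } j \text{ and all } t\in\R\ .
\end{equation}

A \emph{price} is a real $n\times q$ matrix $\cP$ with rows $\vp_1,\ldots,\vp_n$. We always set $\vp_0=0$ and $c_0=0$. The baker's best profit at $x$, and the set where agent $i$ offers it, are
$$ \phi(x;\cP):=\max_{0\le k\le n}\big(\vp_k\cdot\vzeta(x)-c_k(x)\big)\ ,\qquad
A_i(\cP):=\{\vp_i\cdot\vzeta-c_i=\phi(\cdot\,;\cP)\}\ . $$
Under {\bf iii}, the sets $A_1(\cP),\ldots,A_n(\cP)$ form a sub-partition.
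\begin{defi}
$\cP$ is an \emph{equilibrium price} for $\M$ if $\mu^j(A_i(\cP))=m_i^j$ for all $1\le i\le n$ and $1\le j\le q$.
\end{defi}
For $\vec c=0$ we write $A_i^0(\cP)$ in place of $A_i(\cP)$. If $\vp_1,\ldots,\vp_n$ are distinct, these sets form a sub-partition by {\bf ii}. We denote the demand it meets by $\M(\cP)$.

\begin{prob}\label{p1}
Find demands which are met by exactly one sub-partition.
\end{prob}
\begin{prob}\label{p2}
Which demands of this kind have no equilibrium price for some cost satisfying {\bf iii}?
\end{prob}

Cells are defined only up to null sets, so we work with their supports
$$ K_i:=\supp(\mu|_{A_i})\ ,\qquad i=0,\ldots,n\ . $$
Thus $K_i$ is the smallest closed set containing almost all of $A_i$. It is compact, and it may be empty.
\begin{defi}
$\vec A$ is \emph{strictly separated} if there is a price $\cP$ such that
\begin{equation}\label{sep}
(\vp_i-\vp_k)\cdot\vzeta>0\ \text{ on } K_i\qquad\text{for all distinct } i,k\in\{0,\ldots,n\}\ .
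\end{equation}
\end{defi}
For example, take Lebesgue measure on $X=[0,\frac13]\cup[\frac23,1]$, with $\vzeta(x)=(x,1-x)$, $\vp_1=(0,1)$ and $\vp_2=(1,0)$. The sets $A_1^0(\cP)$, $A_2^0(\cP)$ are the two intervals, and (\ref{sep}) holds. By Theorem \ref{main} below, $\M(\cP)$ has a unique sub-partition and yet has an equilibrium price for every cost. This is a counterexample to the unrestricted statement in \cite{GW} in which all demands are positive.

\section{Main results}
We begin with the observation that will provide {\bf iii}.
\begin{lemma}\label{exp}
Let $V\subset C(X)$ be a subspace of finite dimension $d$, and let $r\ge0$ be a continuous function whose level sets are $\mu$-null. Then there is $s\in(0,1)$ such that $\mu(r^s=v)=0$ for all $v\in V$.
\end{lemma}
\begin{proof}
Otherwise, for each $s\in(0,1)$ there is $v_s\in V$ such that $E_s:=\{r^s=v_s\}$ has positive measure. For distinct $s_0,\ldots,s_d$ there is a non-trivial relation $\sum_l a_lv_{s_l}=0$. On $\bigcap_l E_{s_l}$ the value of $r$ is then a zero of $t\mapsto\sum_l a_lt^{s_l}$. This function is analytic and not identically zero on $(0,\infty)$, so it has at most countably many zeros, and the intersection is null. Hence $\sum_{s\in F}\mu(E_s)\le d\,\mu(X)$ for every finite $F\subset(0,1)$. Uncountably many positive numbers cannot have bounded finite sums.
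\end{proof}

The following theorem answers Problems \ref{p1} and \ref{p2}.
\begin{theorem}\label{main}
Assume {\bf i} and {\bf ii}.
\begin{enumerate}
\item[(a)] If $\cP$ has distinct rows, then $\M(\cP)$ is met by a unique sub-partition.
\item[(b)] Let $\M\in\cM(n,\vmu)$ be any demand met by a unique sub-partition $\vec A$. There is a cost $\vec c\in C(X,\R^n)$ satisfying {\bf iii} for which $\M$ has no equilibrium price if and only if $\vec A$ is not strictly separated.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $\vec c=0$ and let $\vm_i$ be the rows of $\M(\cP)$. Every sub-partition $\vec B$ meeting this demand satisfies
$$ \sum_{i=0}^n\int_{B_i}(\phi-\vp_i\cdot\vzeta)\,d\mu=\int_X\phi\,d\mu-\sum_{i=1}^n\vp_i\cdot\vm_i\ . $$
The right side does not depend on $\vec B$, and the left side vanishes for $\vec B=\vec A^0(\cP)$. So it vanishes for every $\vec B$. The integrands are non-negative, hence $B_i\subset A_i^0(\cP)$ up to a null set for $i\ge1$. These two sets have the same measure, so they agree a.e.

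\medskip
(b) Suppose that $\cP$ satisfies (\ref{sep}), and let $\vec c$ be any cost. By compactness, for large $t$ we have $t(\vp_i-\vp_k)\cdot\vzeta>c_i-c_k$ on $K_i$ for all $i\ne k$. Then $A_i(t\cP)=A_i$ a.e., so $t\cP$ is an equilibrium price.

Suppose now that $\vec A$ is not strictly separated. If $\cP$ is an equilibrium price for a cost satisfying {\bf iii}, uniqueness gives $A_i(\cP)=A_i$ a.e.\ for $i\ge1$. Thus $\vp_i\cdot\vzeta-c_i=\phi$ a.e.\ on $A_i$. This holds for $i=0$ too, because $\phi=0$ outside $\bigcup_{i\ge1}A_i(\cP)$. By continuity,
\begin{equation}\label{key}
(\vp_i-\vp_k)\cdot\vzeta\ \ge\ c_i-c_k\ \text{ on } K_i\qquad\text{for all } i,k\in\{0,\ldots,n\}\ .
\end{equation}
It remains to find a cost satisfying {\bf iii} for which (\ref{key}) has no solution $\cP$.

\smallskip
\emph{Case 1: there is a point $x_0\in K_i\cap K_k$ with $i>k$.} Put
$$ r(x):=\max_j|\zeta_j(x)-\zeta_j(x_0)|\ ,\qquad c_l:=l\,r^s\quad(0\le l\le n)\ . $$
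The level sets of $r$ are null by (\ref{level}), so Lemma \ref{exp} with $V=\operatorname{span}\{\zeta_1,\ldots,\zeta_q\}$ gives $s\in(0,1)$ for which {\bf iii} holds. Assume (\ref{key}) and let $\vl:=\vp_i-\vp_k$. Since $x_0\in K_k$ and $\vec c(x_0)=0$, we have $\vl\cdot\vzeta(x_0)\le0$. Therefore, on $K_i$,
$$ r^s\ \le\ c_i-c_k\ \le\ \vl\cdot\big(\vzeta-\vzeta(x_0)\big)\ \le\ \|\vl\|_1\,r\ . $$
But $r$ takes arbitrarily small positive values on $K_i$: each neighbourhood $\{r<\varepsilon\}$ of $x_0$ meets $K_i$ in positive measure, while $\{r=0\}$ is null. This contradicts $s<1$.

\smallskip
\emph{Case 2: $K_0,\ldots,K_n$ are pairwise disjoint.} By Urysohn's lemma, choose $h_l\in C(X)$ equal to $n+1$ on $K_l$ and to $0$ on the other supports. Put
$$ r:=|\zeta_1|\ ,\qquad c_l:=l\,r^s+h_l-h_0\quad(0\le l\le n)\ . $$
Lemma \ref{exp}, with $V$ spanned by all the $\zeta_j$ and $h_l$, again gives $s$ for which {\bf iii} holds. As $r\le1$ on $\supp\mu$, we have $c_i-c_k\ge1$ on $K_i$ for $k\ne i$. So (\ref{key}) would imply (\ref{sep}), contrary to our assumption.
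\end{proof}

To illustrate Case 1, replace $X$ by $[0,1]$ in the example of Section \ref{multi}. The two cells $[0,\frac12]$ and $[\frac12,1]$ share a single point, so the $q+1$ points used in \cite{GW} are not available. The cost $c_l(x)=l\sqrt{|x-1/2|}$ admits no equilibrium price.

Case 2 also occurs. Let $X$ be the union of the closed unit discs centred at $(-2,1)$, $(2,1)$ and $(0,-1)$, with Lebesgue measure, and let $\vzeta$ embed $X$ affinely in the probability simplex of $\R^3$. Take $n=1$ and choose $\vp_1$ so that $\vp_1\cdot\vzeta$ is the second coordinate. Then $K_1$ consists of the two upper discs and $K_0$ is the lower one. These sets are disjoint. They are not strictly separated, since no affine function is positive at $(\pm2,0)$ and negative at $(0,0)$.

\section{Consequences for multi-layer transport}
Theorem \ref{main} is now proved. We add that its exceptions never exhaust the demands with a unique sub-partition, so the failure of prices occurs for every cake.
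\begin{proposition}
Assume {\bf i} and {\bf ii}.
\begin{enumerate}
\item[(a)] If $\supp\mu$ is connected, a sub-partition with at least two cells of positive measure is not strictly separated.
\item[(b)] For any $\supp\mu$ and any $n\ge1$, there is a price $\cP$ with distinct rows such that $\vec A^0(\cP)$ is not strictly separated and all its cells have positive measure.
\end{enumerate}
\end{proposition}
\begin{proof}
The closed sets $K_i$ cover $S:=\supp\mu$, and (\ref{sep}) forces them to be disjoint. This proves (a).

For (b), let $D$ be the countable set of infima and suprema of $\zeta_1$ over the members of a countable base of $S$. By (\ref{level}), $\zeta_1(S)$ is uncountable, so we can choose $t_1<\cdots<t_n$ in $\zeta_1(S)\setminus D$. The rows $\vp_i:=\sum_{l=1}^i(\vec e_1-t_l\vec 1)$ are distinct. Up to null sets, their cells are the open strips $\{t_i<\zeta_1<t_{i+1}\}$, where $t_0=-\infty$ and $t_{n+1}=\infty$. For $1\le i\le n$, take $x\in S$ with $\zeta_1(x)=t_i$. Since $t_i\notin D$, every neighbourhood of $x$ contains points of $S$ with $\zeta_1<t_i$ and points of $S$ with $\zeta_1>t_i$. Hence $x\in K_{i-1}\cap K_i$.
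\end{proof}

Finally, the same costs give the failure of dual attainment which motivates \cite{GW}.
\begin{proposition}
For the demands and costs in Cases 1 and 2 above, the dual functional
$$ \Psi(\cP):=\sum_{i=1}^n\vp_i\cdot\vm_i-\int_X\phi(x;\cP)\,d\mu\ , $$
where $\vm_i$ are the rows of $\M$, has no maximizer.
\end{proposition}
\begin{proof}
By the choice of $s$, these costs satisfy {\bf iii} with the index $0$ included. So, for each $\cP$, the maximum defining $\phi(x;\cP)$ is attained at a single index for a.e.\ $x$. Dominated convergence gives $\partial\Psi/\partial p_i^j=m_i^j-\mu^j(A_i(\cP))$. A maximizer would therefore be an equilibrium price.
\end{proof}

\end{document}
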